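\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\ip}[1]{\langle #1\rangle}
\begin{document}

\title{On the Square-Root Law in Transshipment Games\\ on a Periodic Planar Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $n$ identical newsvendors with independent normal demands occupy a periodic square grid, and that transshipping a unit costs $t$ plus $\eps$ times the Euclidean distance. Let $t$ be below the cut value of the distance-free game, and let the critical fractile differ from $1/2$. We prove that, for large $n$ and small $\eps$, the optimal quantity differs from mean demand by order $n^{-1/2}+\eps/\sqrt{\log(1/\eps)}$ standard deviations. If $\eps^2n/\log n\to0$, the safety stock is asymptotically the same as with no mileage charge, even when almost all pairs are too far apart to trade. We also give an asymptotic formula for the equal core allocation.
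\end{abstract}

\section{Introduction}

Newsvendors who transship their surpluses pool their demand risks, and this changes what they should order. \citet{HKH13} asked how the optimal quantities and profits respond as a coalition grows. They answered for identical newsvendors with normal demands and one transportation cost $t$ between any two locations. For independent demands and $t$ below a cut value, the standardized optimal quantity $Y_n$ behaves like $z_*/\sqrt n$ for an explicit $z_*$. This is the square-root law of \citet{Eppen}. Other demand distributions are treated in \citet{HKH14}.

A growing coalition also spreads out, and shipping costs rise with distance. For metric costs, \citet{FG24} give a polylogarithmic approximation in a distributionally robust model, and \citet{FG26} give a heuristic that is exact for uniform costs. To our knowledge, the order of the optimal safety stock has not been determined even for identical newsvendors on a planar grid. We determine it for a periodic grid with independent normal demands and mileage rate $\eps$. Below the cut, for a critical fractile other than $1/2$, large $n$ and small $\eps$,
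\[
|Y_n|\asymp\frac1{\sqrt n}+\frac{\eps}{\sqrt{\log(1/\eps)}},
\qquad\text{and}\qquad \sqrt n\,Y_n\to z_*\ \text{ if }\ \frac{\eps^2n}{\log n}\to0 .
\]

The difficulty is one of precision. The mileage bill is a random matching cost, of order $\eps\sqrt{\log n}$ per newsvendor in the critical range \citep{AKT}. The choice of safety stock turns on a term that is smaller by a factor $\log n$. The leading constant of the matching cost was found by \citet{AST} for quadratic cost, and recently for linear cost by \citet{AGGT}; see \citet{HWWM} for the square. From \citet{AGGT} we take the idea of controlling the flow scale by scale through a Monge--Amp\`ere equation, and we do not claim the leading constant as new. First-order asymptotics, however, cannot detect the safety stock.

Section 2 introduces the games. Section 3 shows that the extra mileage caused by a regional imbalance is quadratic, to the precision required. Section 4 derives the optimal quantities, and Section 5 the equal core allocation.

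\section{Cooperative Transshipment Games on a Grid}

Let $N=(\mathbb Z/L\mathbb Z)^2$ be the set of $n=L^2$ newsvendors, with periodic Euclidean distance $|i-j|$. Newsvendor $i$ orders $X_i$ at unit cost $c$, sells at $r$ and salvages at $\nu$, where $\nu<c<r$. The demands $D_i$ are independent $N(\mu,\sigma^2)$ variables. As usual in the normal model, negative demands and quantities are not excluded. Shipping a unit from $i$ to $j$ costs $t+\eps|i-j|$, with $0\le t<r-\nu$ and $\eps>0$. Put
\[
g=r-c,\qquad \tilde g=c-\nu,\qquad p=r-\nu-t,\qquad \theta=(g-\tilde g)/p .
\]
Only $n$ and $\eps$ will vary. The game is \emph{below the cut} if $t/2<\min(g,\tilde g)$, that is, if $|\theta|<1$. In that case let $z_*=\Phi^{-1}((g-t/2)/p)$. Here $\Phi$ and $\phi$ are the standard normal cdf and pdf.

The value of a coalition $M$ is $\dot J_M=\max_{\mathbf X}J_M(\mathbf X)$, where
\[
J_M(\mathbf X)=\E\Big[\sum_{i\in M}\big(r\min(X_i,D_i)+\nu(X_i-D_i)^+-cX_i\big)+R_M\Big].
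\]
The recourse $R_M$ is the maximum of $\sum_{i,j\in M}(p-\eps|i-j|)W_{ij}$ over $W\ge0$ with $\sum_jW_{ij}\le(X_i-D_i)^+$ and $\sum_iW_{ij}\le(D_j-X_j)^+$.

\subsection{Prices and the Optimality Condition}

The difference $\frac p2\sum_M|X_i-D_i|-R_M$ is the least cost of removing all imbalances when a unit can be moved for $\eps|i-j|$ or written off for $p/2$. Relays do not help, by the triangle inequality. Linear programming duality therefore gives
\begin{equation}\label{dual}
J_M(\mathbf X)=\E\min_{\pi}\sum_{i\in M}\Big[gD_i-\tfrac t2|X_i-D_i|+\big(\tfrac{p\theta}2-\pi_i\big)(X_i-D_i)\Big],
\end{equation}
where $|\pi_i|\le p/2$ and $|\pi_i-\pi_j|\le\eps|i-j|$.

The function $J_N$ is concave and translation invariant. Hence the average of any optimal vector is an optimal common quantity, which we write as $\mu+\sigma Y_n$. Place newsvendor $i$ at the point $i/L$ of the unit torus, and set
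\[
\xi_i=\frac{\mu-D_i}\sigma,\qquad \xi=\frac1L\sum_i\xi_i\delta_{i/L},\qquad
\mathbf 1_n=\frac1n\sum_i\delta_{i/L},\qquad \ell=\frac p{2\eps L},
\]
\[
F(z)=\E\max\{\ip{u,\xi+z\mathbf 1_n}:\ \Lip u\le1,\ |u|\le\ell\}.
\]
The function $F$ is smooth, even, convex and $\ell$-Lipschitz. At the common quantity $\mu+\sigma Y$, equation \eqref{dual} reads
\begin{equation}\label{profit}
J_N/n=g\mu-\sigma\Big[\tfrac t2\E|Y+\xi_i|-\tfrac{p\theta}2Y+\eps F(LY)\Big].
\end{equation}
The optimality condition is
\begin{equation}\label{foc}
\frac tp\big(2\Phi(Y_n)-1\big)+\frac{F'(LY_n)}\ell=\theta .
\end{equation}

\section{Expected Mileage for Normally Distributed Demands}

Integrals and norms are taken on the unit torus, and $j$ now denotes a vector field, called a flow. The mileage needed to clear an imbalance $f$ of total mass zero is
\[
h(f)=\sup_{\Lip u\le1}\ip{u,f}=\inf\{\|j\|_1:-\dv j=f\}.
\]
Two flows that clear $f$ differ by a constant plus a rotated gradient $\nabla^\perp\psi$. Put
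\[
S=\frac{\log n}{8\pi},\qquad b=e^{4\pi},\qquad d=\lceil(\log S)^2\rceil,\qquad s_*=\lfloor S-d^5\rfloor,
\]
so that $L=b^S$. Throughout, $n$ is large and $C$ is a constant that may change from line to line. A function has \emph{level} $s$ if its Fourier coefficients vanish at frequencies of modulus above $b^s$. A quantity is \emph{polynomial} if it is at most $S^C$, and \emph{negligible} if it is $O(S^{-m})$ for every $m$. For example, $b^{-d}$ is negligible. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability.

We first separate the demand into independent scales. Project $(\xi_i)$ on the discrete Fourier modes of modulus at most $b^{s_*}$. This gives $\xi=f\mathbf 1_n+\xi^*$, where $f$ is white noise truncated at level $s_*$ and $\xi^*$ is independent of $f$. The measure $(f+z)(\mathbf 1_n-dx)$ has total variation at most $2\|f+z\|_2$ and no frequency below $L/2$. A $1$-Lipschitz function is uniformly within $C/L$ of a function with only such frequencies. So, for polynomial $z$, replacing $\xi+z\mathbf 1_n$ by $f+\xi^*+z$ changes $F(z)$ negligibly. From now on $\xi$ means $f+\xi^*$.

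Let $\xi^k$ be the part of $f$ with frequencies in $(b^k,b^{k+1}]$, and let $Z^k=\nabla(-\Delta)^{-1}\xi^k$. Let $Z^*$ be the flow that clears $\xi^*$ by spreading each atom radially over its grid cell and then applying $\nabla(-\Delta)^{-1}$. For integers $s\le s'\le s_*$ put
\[
\xi_{>s}=\sum_{s\le k<s_*}\xi^k+\xi^*,\qquad Z_s=\sum_{s\le k<s_*}Z^k+Z^*,\qquad Z_{s,s'}=Z_s-Z_{s'} .
\]
The radial flows have singularities of order $1/|x|$. Together with Parseval's identity, this gives the following facts.
\begin{itemize}
\item $Z_{s,s'}(x)$ is normal with covariance $(s'-s+O(1))\Id$, and $\E\int|Z^*|^{1.99}\le Cd^5$.
\item $Z_s$ has no frequency up to $b^s$, and its law is invariant under grid translations.
\item As a function of $(\xi_i)$, the flow $Z_s$ is $Cb^{-s}$-Lipschitz into $L^{3/2}$.
\end{itemize}
We use Gaussian concentration in the following form. If $e^m$ functions of a standard normal vector are each $\lambda$-Lipschitz, then w.o.p.\ all of them are within $C\lambda(\sqrt m+d)$ of their means.

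\subsection{Shipments and Prices Built Scale by Scale}

The first lemma constructs a self-similar solution of the Monge--Amp\`ere flow that governs the cost across scales. Write $\ip y=(1+|y|^2)^{1/2}$.

\begin{lemma}\label{bell}
There is a continuous, radial, concave function $G$ on the unit disc, smooth and positive inside and zero on the boundary, with $\det D^2G=4/G^2$. Put
\[
\kappa=G(0),\quad B=-D^2G,\quad \rho=G/2=(\det B)^{-1/2},\quad H(y)=\max_{|q|\le1}\,(q\cdot y+G(q)).
\]
Regard $B$ and $\rho$ also as functions of $y$ through $q=\nabla H(y)$, so that $D^2H=B^{-1}$. Define \emph{local coordinates} $e$ by $q+(\rho B^{-1})^{1/2}e$ around $q$, and by $y+(\rho B)^{1/2}e$ around $y$.
\begin{enumerate}
\item[(a)] $G(q)=\kappa-|q|^2/\kappa+O(|q|^4)$ and $H(y)=\kappa+\kappa|y|^2/4+O(|y|^4)$.
\item[(b)] On a fixed ball in local coordinates, these functions have derivatives of each order bounded uniformly in the center: $G$, $\rho^{\pm1}$ and $\ip y^{-1}$, each divided by its central value, and $H$ minus its tangent plane, divided by the central $\rho$. Moreover $B^{-1}\le C$ and $\rho B\le C\ip y^2\le C\rho^{-2/3}$. The increment $y$ has bounded local coordinates at $y$.
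\item[(c)] Let $\mathcal G=\frac12\tr(\rho BD_y^2)+\frac12y\cdot\nabla_y$. For a large constant $C_0$, the function $\Lambda=\ip y^{-1}+C_0\rho$ satisfies $\mathcal G\Lambda\le-0.332\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $G(q)=\gamma(|q|^2)$ the equation becomes
\[
\gamma'(w)=-\Big(\int_0^1\gamma(\tau w)^{-2}d\tau\Big)^{1/2}.
\]
A contraction argument gives a local solution with $\gamma(0)=1$, which is smooth by bootstrapping. It continues while $\gamma>0$, and it reaches zero because $\gamma'\le-1$. The symmetry $G\mapsto G(a\,\cdot)/a$ moves the zero to the unit circle. Since $D^2G(0)=-(2/\kappa)\Id$, part (a) follows.

As a function of the radius $x$, $G$ satisfies $G'G''=4x/G^2$. Hence $d|G'|^3/dG=-12x/G^2$, and $G|G'|^3\to12$ as $x\to1$. In that limit,
\[
G\asymp(1-x)^{3/4},\quad |y|=|G'|\asymp(1-x)^{-1/4},\quad |G''|\asymp(1-x)^{-5/4},\quad \frac{G|G''|}{G'^2}\to\frac13 .
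\]
Differentiating the equation gives $|G^{(m)}|\le C_m(1-x)^{3/4-m}$. A unit step in local coordinates at $q$ has radial size $O(1-x)$ and tangential size $O(\sqrt{1-x})$. So $1-|q|^2$, divided by its central value, is a polynomial in $e$ with bounded coefficients. This proves (b) for $G$. The normalized $H$ is the Legendre transform of the similarly normalized $-G$, whose central Hessian is $\Id$. The inverse function theorem thus gives the bounds for $H$ and $\rho(y)$. The rest of (b) follows from the displayed orders.

For (c), differentiate $\rho=(H-y\cdot\nabla H)/2$ twice and use $\det D^2H=\rho^2$. This gives $\mathcal G\rho=-\rho/2$. The radial eigenvalue of $\rho B$ is $(1/6+o(1))|y|^2$, and the tangential term of $\mathcal G\ip y^{-1}$ is negative. Hence $\mathcal G\ip y^{-1}\le(-1/3+o(1))\ip y^{-1}$ as $|y|\to\infty$. A large $C_0$ handles bounded $y$.
\end{proof}

Put
\[
H_T(j)=\sqrt T\,H(j/\sqrt T),\qquad A=2\sqrt S/\kappa,\qquad K=S^{0.18}.
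\]
By Lemma \ref{bell}(a), for $0\le s\le2S^{0.58}$ and $|v|\le A/2$,
\begin{equation}\label{expand}
\begin{aligned}
AH_{S-s}(v)&=2S-s+\tfrac12|v|^2+O(K+|v|^4/S),\\
A\sqrt{S-s}\,G(v/A)&=2S-s-\tfrac12|v|^2+O(K+|v|^4/S).
\end{aligned}
\end{equation}

\begin{lemma}\label{build}
Let $0\le s\le S/2$ be an integer.
\begin{enumerate}
\item[(i)] For each vector $|v|\le A$ there is a random $\psi$ with $\|\psi\|_\infty\le S^Cb^{-s-3d}$ and
\[
\E\|v+Z_s+\nabla^\perp\psi\|_1\le H_{S-s}(v)+S^{-0.32}.
\]
\item[(ii)] Let $P$ be a deterministic vector field with $|P|\le1/2$ and $\Lip P\le b^{s+d}$. There is a function $u$, depending only on $\xi_{>s}$, such that
\begin{equation}\label{feas}
\|u\|_\infty\le b^{-s-2d},\qquad \|(|P+\nabla u|-1)^+\|_3\le S^{-200},
\end{equation}
and $\E\ip{u,\xi_{>s}}\ge\sqrt{S-s}\int G(P)-S^{-0.32}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a constant positive definite matrix $\sB$, define mean-zero functions $u_k(x;\sB)$ and $\psi_k(x;\sB)$ by
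\[
-\dv(\sB\nabla u_k)=\xi^k,\qquad \nabla^\perp\psi_k=\sB\nabla u_k-Z^k .
\]
Replace the Fourier sums by integrals, and use $\int_{|e|=1}(e\cdot\sB e)^{-1}=2\pi(\det\sB)^{-1/2}$ and its derivative in $\sB$. If $k\ge d$ and $\sB^{\pm1}$ are polynomial, then up to negligible errors
\begin{equation}\label{cov}
\operatorname{Cov}\nabla u_k(x)=(\det\sB)^{-1/2}\sB^{-1},\qquad \E\,u_k(x)\xi^k(x)=2(\det\sB)^{-1/2}.
\end{equation}

\emph{The recursions.} Let $T_k=S-k$. Let $\bar q$ be the projection of $q$ on the disc $\{\rho\ge S^{-C_1}\}$, where $C_1$ is a large constant. At each point $x$ we run a recursion up to time $s_*$, with a control delayed by $d$ steps.

For (i), start from $j_s=v$ and put $y_k=j_k/\sqrt{T_k}$, $q_k=\nabla H(y_k)$ and
\[
j_{k+1}=j_k+\sB_k\nabla u_k(x;\sB_k).
\]
Here $\sB_k=\Id$ for $k<s+3d$, and $\sB_k=B(\bar q_{k-d})$ afterwards. For (ii), put $q_k=P(x)$ for $k\le s+3d$, and from then on
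\[
q_{k+1}=q_k+\nabla u_k(x;\sB_k),\qquad \sB_k=\sqrt{T_k}\,B(\bar q_{k-d}).
\]
The gradients are taken with $\sB_k$ frozen. Set $\psi(x)=\sum\psi_k(x;\sB_k(x))$ in case (i) and $u(x)=\sum u_k(x;\sB_k(x))$ in case (ii), summing over $s+3d\le k<s_*$.

\emph{Unfreezing the matrices.} Apply Gaussian tail bounds on a net of $e^{CS}$ pairs $(x,\sB)$. W.o.p., the derivatives of $u_k$ and $\psi_k$ of order $a\le2$ in $x$ and at most one in $\sB$ are then bounded by $S^Cb^{(a-1)k}$, for all admissible $\sB$. The spatial Lipschitz constants $l_k$ of the state ($j_k$ or $q_k$) therefore obey
\[
l_{k+1}\le l_k+S^Cb^k+S^Cl_{k-d},
\]
so $l_k\le S^Cb^k$ for $k\ge s+2d$. The terms of $\nabla u$ and $\nabla\psi$ in which the derivative falls on $\sB_k(x)$ total at most $S^Cb^{-d}$. Thus, up to uniformly negligible errors,
\[
v+Z_{s,s_*}+\nabla^\perp\psi=j_{s_*},\qquad P+\nabla u=q_{s_*}.
\]
The stated sup-norm bounds hold on the same event.

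\emph{One point.} Fix $x$, and write $T=T_k$ and $\eta=d^2/\sqrt T\le d^{-1/2}$. By \eqref{cov}, the random increment of $y_k$ in (i), or of $q_k$ in (ii), is conditionally centered normal. Its covariance in local coordinates at the delayed state is $O(1/T)$. Stop the process when such an increment exceeds $d/\sqrt T$, which has negligible probability, or when $\rho$ falls below $S^{-C_1}$.

Before stopping, Lemma \ref{bell}(b) and induction keep the current state within $C\eta$ of the delayed one, in local coordinates. By Taylor's formula a step multiplies $\E\rho^{-1}$ by at most $1+C/T$. So the stopping probability is at most $S^{C_2-C_1}$, with $C_2$ independent of $C_1$. Without any stopping, each fixed moment norm of $j_{s_*}$ is $O(S^{1+C_1/3})$, and in case (ii) that of $q_{s_*}$ is $O(S)$. By the Cauchy--Schwarz inequality, stopped paths contribute less than any prescribed power of $1/S$ once $C_1$ is large. We omit them below. The first $3d$ steps change either bound by $O(d/\sqrt S)$.

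At a later step let $\rho,B$ be the current values and $\rho_0,B_0$ the delayed ones. The eigenvalues of $B_0^{-1}B$ are $1+O(\eta)$, with product $(\rho_0/\rho)^2$. Hence
\[
\tr(B_0^{-1}B)=2\rho_0/\rho+O(\eta^2),\qquad \tr(B^{-1}B_0)=2\rho/\rho_0+O(\eta^2).
\]
The increment of $j_k$ in (i) has covariance $\rho_0B_0$, and that of $q_k$ in (ii) has covariance $\rho_0B_0^{-1}/T$. Also $\partial_TH_T=\rho/\sqrt T$. Expand to fourth order. Odd terms cancel, and conditionally on the past we obtain, in the two cases,
\begin{align}
\E H_{T-1}(j_{k+1})&=H_T(j_k)+O(\rho\eta^2/\sqrt T),\label{stepH}\\
\E G(q_{k+1})&=G(q_k)-\rho_0^2/(\rho T)+O(\rho\eta^2/T).\label{stepG}
\end{align}
By \eqref{stepG}, a step in (ii) multiplies $\E G$ by at most $1-0.33/T$. The same holds for $\E\Lambda$ in (i), because its conditional increment is $(\mathcal G\Lambda+O(\eta\Lambda))/T$. So $\E\rho$ in both cases, and $\E\ip{y_k}^{-1}$ in case (i), are at most $C(T/S)^{0.33}$. The errors $\rho\eta^2/\sqrt T$ thus have expected sum $O(d^4S^{-0.33})$.

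\emph{Conclusion of (i).} Since $|j|\le H_T(j)$, summing \eqref{stepH} gives $\E|j_{s_*}|\le H_{S-s}(v)+O(d^4S^{-0.33})$. The remaining flow $Z^*$ is centered and independent of $j_{s_*}$. For all vectors $j$ and $Z$, with $0/|0|=0$,
\[
|j+Z|\le|j|+Z\cdot j/|j|+C(1+|Z|^{1.99})\ip j^{-0.99}.
\]
So adding $Z^*$ costs at most $d^CS^{-0.33\cdot0.99}=o(S^{-0.32})$.

\emph{Conclusion of (ii).} The $k$th term of $u$ is odd in $\xi^k$ and does not involve finer scales. By \eqref{cov} it contributes $\E\int2\rho_0/\sqrt T$ to $\E\ip{u,\xi_{>s}}$. By \eqref{stepG},
\[
\frac{2\rho_0}{\sqrt T}+\sqrt{T-1}\,\E G(q_{k+1})-\sqrt T\,G(q_k)
=-\frac{(\rho-\rho_0)^2}{\rho\sqrt T}+O\Big(\frac{\rho\eta^2}{\sqrt T}\Big)=O\Big(\frac{\rho\eta^2}{\sqrt T}\Big).
\]
Summing gives the lower bound, as the terminal term is at most $d^CS^{-0.33}$. Unstopped paths stay in the disc. By Markov's inequality, \eqref{feas} therefore fails with probability at most $S^{-100}$ if $C_1$ is large. On the exceptional events we set $u=0$ or $\psi=0$, which does not affect the estimates.
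\end{proof}

The prices in (ii) are only nearly feasible. We use them through the inequality
\begin{equation}\label{weak}
\|j\|_1\ge\ip{q,j}-\|(|q|-1)^+\|_3\,\|j\|_{3/2}.
\end{equation}
The next lemma supplies nearly optimal flows in $L^{3/2}$. Its proof is a Lipschitz truncation with an almost sharp constant, as in \citet{Muller}.

\begin{lemma}\label{trunc}
For $j_0\in L^{3/2}$ and small $\delta>0$, with $j$ ranging over the flows $j_0+\nabla^\perp\psi$,
\[
\inf_j\big(\|j\|_1+\delta\|j\|_{3/2}\big)\le\inf_j\|j\|_1+C\delta^{1/3}\|j_0\|_{3/2}.
\]
\end{lemma}

\begin{proof}
By the Hahn--Banach theorem the left side equals $\ip{q,j_0}$ for a curl-free field $q=q_1+q_2$ with $|q_1|\le1$ and $\|q_2\|_3\le\delta$. Write $q=\nabla u$ on $\mathbb R^2$ and put $\alpha=\delta^{1/3}$. Let $\Omega$ be the set where the Hardy--Littlewood maximal function of $|q_2|$ is at most $\alpha^2$. Its complement has measure at most $C\alpha^3$ per period.

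Join $x,y\in\Omega$ by two segments that meet on the perpendicular bisector, within $\alpha|x-y|$ of the midpoint. Such a path has length at most $(1+C\alpha)|x-y|$. Averaged over the meeting point, the integral of $|q_2|$ along it is at most $C\alpha^{-1}\alpha^2|x-y|$. So $u$ is $(1+C\alpha)$-Lipschitz on $\Omega$.

The McShane extension $\tilde u$ from $\Omega$ has a periodic gradient, equal to $q$ almost everywhere on $\Omega$. Hence $\|q-\nabla\tilde u\|_3\le C\alpha$. Finally, $\ip{\nabla\tilde u,j_0}\le(1+C\alpha)\inf_j\|j\|_1$.
\end{proof}

\subsection{The Extra Mileage of a Regional Imbalance}

After multiplication by $A$, Lemma \ref{build} has an error of order $K$, whereas we need $o(1)$. We will find a window of scales in which an optimal flow gains almost nothing by rerouting. The normal demand in that window then smooths out the unknown error.

Put $I=\lceil S^{0.38}\rceil$, $a_i=i\lceil S^{0.2}\rceil$, $s_i=a_i+d$, $R=a_{I+2}$ and $\Gamma=S^{0.295}$. Write $Z=Z_{2d}$ and $Z^{(i)}=Z_{2d,s_i}$. Since $\Gamma^2/R\asymp S^{0.01}$, w.o.p.
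\begin{equation}\label{gauss}
\|Z_{2d,s}\|_2^2=2s+O(K),\qquad \|(|Z_{2d,s}|-\Gamma)^+\|_4\ \text{is negligible}
\end{equation}
for all $2d\le s\le R+1$. For $1\le i\le I+1$ define
\[
\cM_i(X)=A\inf_\psi\big(\|X+\nabla^\perp\psi\|_1+b^{a_{i+1}-d}\|\psi\|_1\big).
\]
This is the scaled mileage when only fine rerouting is cheap. It is convex and $A$-Lipschitz on $L^1$, it increases with $i$, and it is at least $Ah(-\dv X)$.

\begin{lemma}\label{local}
There are deterministic, convex, $A$-Lipschitz functions $\cL_i$ on $\mathbb R^2$ with
\begin{gather}
\cL_i(v)\le2S-s_i+\tfrac12|v|^2+C(K+|v|^4/S),\label{Lup}\\
\|D^2\cL_i\|\le CS^{0.4},\qquad \|D^2\cL_i(v)-\Id\|\le CS^{-0.02}\ \text{ for }|v|\le3\Gamma,\label{Lhess}
\end{gather}
such that w.o.p., for all $i$ and all flows $V$ of level $a_i+1$ with $\|V\|_1\le S^{200}$,
\begin{equation}\label{hom}
\Big|\cM_i(Z+V)-\int\cL_i(Z^{(i)}+V)\Big|\le1/S .
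\end{equation}
\end{lemma}

\begin{proof}
Let $s=a_{i+1}-3d$ and $l=b^{-s-d}$. For grid points $x'$, let $\chi_{x'}(x)$ be proportional to $e^{-|x-x'|/l}$, normalized so that $\sum_{x'}\chi_{x'}=1$. Then $|\nabla\chi_{x'}|\le2\chi_{x'}/l$. Define $\cM^{x'}$ as $\cM_i$ with both norms weighted by $\chi_{x'}$. Gluing competitors as $\sum\chi_{x'}\psi_{x'}$ shows that
\[
\sum_{x'}\cM^{x'}\le\cM_i\le(1+2b^{-d})\sum_{x'}\cM^{x'} .
\]
The function $\cL^\circ(v)=n\E\cM^{x'}(v+Z_s)$ is convex, $A$-Lipschitz and independent of $x'$.

Let $U$ be a deterministic flow of level $s$, and let $U_{x'}$ be its $\chi_{x'}$-weighted mean. The Poincar\'e and Bernstein inequalities give
\[
\sum_{x'}\int\chi_{x'}|U-U_{x'}|\le Cl\|\nabla U\|_1\le Cb^{-d}\|U\|_1 .
\]
Consequently $\E\cM_i(U+Z_s)=\int\cL^\circ(U)$, up to a negligible multiple of $1+\|U\|_1$.

Define $\cL_i(v)=\E\cL^\circ(v+Z_{s_i,s}(0))$. Given $Z^{(i)}$, the mean of $\cM_i(Z+V)$ is then w.o.p.\ negligibly far from the integral in \eqref{hom}. As a function of the remaining demand, $\cM_i(Z+V)$ is $CAb^{-a_i-d}$-Lipschitz. The flows $V$ have an $S^{-3}$-net in $L^1$ whose size has logarithm at most $Cb^{2a_i}\log S$. Concentration proves \eqref{hom}.

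Next we claim that
\[
\cL^\circ(v)=2S-s+\tfrac12|v|^2+O(K+|v|^4/S).
\]
For $|v|\le A/2$, the upper bound follows from Lemma \ref{build}(i) and \eqref{expand}, since the penalty on that $\psi$ is negligible. For the lower bound, drop the penalty and choose a nearly optimal flow by Lemma \ref{trunc} with $\delta=S^{-70}$. Then apply \eqref{weak} to $q=P+\nabla u$ from Lemma \ref{build}(ii), with $P=v/A$. For $|v|>A/2$ the claim follows from $0\le\cL^\circ(v)\le CS+A|v|$.

Now $\cL_i$ is the convolution of $\cL^\circ$ with a normal density of variance $s-s_i+O(1)\asymp S^{0.2}$. This gives \eqref{Lup}. Putting one derivative on the density gives $\|D^2\cL_i\|\le CAS^{-0.1}$. Putting both on the density bounds the Hessian of the smoothed error by $CS^{-0.2}(K+|v|^4/S)$. As $\Gamma^4/S=K$, this proves \eqref{Lhess}.
\end{proof}

Let $\Pi_s$ be the dilates of a smooth radial Fourier cutoff, equal to $1$ up to frequency $b^s$ and to $0$ beyond $b^{s+1}$. They are uniformly bounded on all Lebesgue spaces. Call a flow $V$ \emph{small} if
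\[
\int\min(|V|^2,\sqrt S\,|V|)\le CK .
\]
Equivalently, up to the constant, $V=V'+V''$ with $\|V'\|_2^2\le CK$ and $\|V''\|_1\le CK/\sqrt S$. We always take $V'=V1_{\{|V|\le\sqrt S\}}$.

\begin{lemma}\label{window}
W.o.p.\ the following holds. Let $j=Z+w$, where $\dv w$ has level $2d$ and $\|w\|_{3/2}\le S^{100}$, and suppose that
\begin{equation}\label{cheap}
A\|j\|_1\le2S+CK+d^2\|\Pi_Rw\|_1 .
\end{equation}
Then $\Pi_{a_i}w$ is small for every $i\le I$, and for at least two thirds of these indices
\[
\cM_i(Z+\Pi_{a_i}w)\le A\|j\|_1+CS^{-0.01}\log S .
\]
\end{lemma}

\begin{proof}
Take $s=R+1$. For $P$ as in Lemma \ref{build}(ii), the supremum of $\ip{u,\xi_{>2d}}$ subject to \eqref{feas} is a $Cb^{-s-2d}$-Lipschitz function of the demand. The admissible $P$ have a uniform $S^{-200}$-net whose size has logarithm at most $S^Cb^{2s+2d}$. Also $\ip{u,\dv w}$ is negligible under \eqref{feas}. So Lemma \ref{build}(ii), concentration, \eqref{weak} and \eqref{expand} give, w.o.p.\ and for all admissible $P=X/A$ at once,
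\[
A\|j\|_1\ge\ip{X,j}+2S-s-\tfrac12\|X\|_2^2-C(K+\|X\|_4^4/S).
\]
Let $X$ be the radial truncation of $Z_{2d,s}$ at $\Gamma$, plus $\Pi_RU$, where $|U|\le c_0\sqrt S$ for a small constant $c_0$. This is admissible w.o.p. The field $Z_{2d,s}$ is a gradient with no frequency up to $b^{2d}$, so it is orthogonal to $w$. With \eqref{gauss} we get
\[
A\|j\|_1\ge2S-CK+\ip{U,\Pi_Rw}-C\|U\|_2^2 .
\]
In particular $A\|j\|_1\ge2S-CK$. Optimizing $U$ pointwise and using \eqref{cheap} shows that $\Pi_Rw$ is small. Hence so is every $\Pi_{a_i}w$.

Write $\Pi_Rw=w'+w''$ as above, and put $\Delta_i=\Pi_{a_{i+1}}-\Pi_{a_i}$. Parseval's identity gives $\sum_{i\le I}\|\Delta_iw'\|_2^2\le CK$. For $\gamma=1+1/\log S$, interpolation between $L^1$ and $L^{3/2}$ gives $\|w''\|_\gamma\le CK/\sqrt S$. By the Mikhlin multiplier theorem \citep{Stein}, every signed sum $\sum\pm\Delta_i$ has norm at most $C/(\gamma-1)$ on $L^\gamma$. The Khintchine and Cauchy--Schwarz inequalities then give
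\[
\sum_{i\le I}\|\Delta_iw''\|_1\le C\sqrt I\,(\log S)\,K/\sqrt S .
\]
So, with $\tau=\sqrt I/\log S$, the flow $\tau\Delta_iw$ is small for at least two thirds of the indices. Fix such an $i$.

We bound $\cM_i$ at two points. First, $w-\Pi_{a_{i+1}}w=\nabla^\perp\psi$ with $\|\psi\|_1\le Cb^{-a_{i+1}}\|w\|_1$. Therefore
\begin{equation}\label{near}
\cM_i(Z+\Pi_{a_i}w+\Delta_iw)\le A\|j\|_1+1/S .
\end{equation}
Second, $V=\Pi_{a_i}w-(\tau-1)\Delta_iw$ is small, has level $a_{i+1}+1$, and is orthogonal to $Z^{(i+1)}$. By \eqref{gauss}, $\ip{Z^{(i+1)},V'}=-\ip{Z^{(i+1)},V''}\le CK$. Now \eqref{hom}, \eqref{Lup} and \eqref{gauss} give
\begin{equation}\label{far}
\cM_i(Z+V)\le\cM_{i+1}(Z+V)\le\int\cL_{i+1}(Z^{(i+1)}+V')+A\|V''\|_1+1\le2S+CK .
\end{equation}
The flow $Z+\Pi_{a_i}w$ is the convex combination of the arguments in \eqref{near} and \eqref{far}, with weights $1-1/\tau$ and $1/\tau$. Its cost is thus at most $A\|j\|_1+CK/\tau$.
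\end{proof}

We can now prove the main estimate of this section. For a deterministic $f$ of mean zero, put $\bar h(f)=A\,\E h(f+\xi_{>2d})$.

\begin{theorem}\label{quad}
We have $\bar h(0)=2S+O(K)$. Let $v$ and $f$ be functions of level $2d$, with $\|\nabla v\|_\infty\le d^2$, $\int f=0$ and $\|\nabla\Delta^{-1}f\|_{3/2}\le S^{20}$. Then, for large $n$,
\begin{align}
\bar h(-\Delta v)&\le\bar h(0)+\tfrac12\|\nabla v\|_2^2+S^{-0.005},\label{Qup}\\
\bar h(f)&\ge\bar h(0)+\ip{v,f}-\tfrac12\|\nabla v\|_2^2-S^{-0.005}.\label{Qlow}
\end{align}
\end{theorem}

\begin{proof}
By Lemma \ref{trunc} with $\delta=S^{-70}$, w.o.p.\ each of $\xi_{>2d}$ and $\pm f+\xi_{>2d}$ is cleared by a flow $j=Z+w$ with $\|w\|_{3/2}\le S^{100}$ and $A\|j\|_1$ within $1/S$ of optimal. Call the corrections $w^0$ and $w^\pm$. The formula for $\bar h(0)$ follows from Lemma \ref{build} with $s=2d$ and zero initial data, together with \eqref{weak}. Note that $\bar h$ is even, and that exceptional events contribute negligibly to it.

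To prove \eqref{Qup}, apply Lemma \ref{window} to $w^0$. For a good index $i$ put $X=Z^{(i)}+\Pi_{a_i}w^0$. Use $\Pi_{a_i}w^0\pm\nabla v$ as competitors in \eqref{hom}. The second difference of $Ah$ at $\xi_{>2d}$ with step $\Delta v$ is then at most
\[
\int\big[\cL_i(X+\nabla v)+\cL_i(X-\nabla v)-2\cL_i(X)\big]+CS^{-0.01}\log S .
\]
By smallness and \eqref{gauss}, the set $\Omega=\{|X|>2\Gamma\}$ has measure at most $CK/\Gamma^2=CS^{-0.41}$. By \eqref{Lhess}, the integral is at most $\|\nabla v\|_2^2+Cd^4S^{-0.01}$. Taking expectations gives \eqref{Qup}.

For \eqref{Qlow} we may assume $\bar h(f)\le\bar h(0)+\ip{v,f}$. Since $|\ip{v,f}|\le d^2\|\Pi_Rw^\pm\|_1$, concentration shows that both $w^\pm$ satisfy \eqref{cheap} w.o.p. Choose an index $i$ that is good for both, and put
\[
X=Z^{(i)}+\tfrac12\Pi_{a_i}(w^++w^-),\qquad e=\tfrac12\Pi_{a_i}(w^+-w^-).
\]
The average correction is divergence-free, $e$ is small, and $\ip{\nabla v,e}=\ip{v,f}$. Hence the second difference of $Ah$ with step $f$, minus $2\ip{v,f}$, is at least
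\[
\int\big[\cL_i(X+e)+\cL_i(X-e)-2\cL_i(X)-2\nabla v\cdot e\big]-CS^{-0.01}\log S .
\]
Define $\Omega$ as before. Off $\Omega$, the integrand is convex in $e$, vanishes at $0$, and is at least $(1-CS^{-0.02})|e|^2-2\nabla v\cdot e$ for $|e|\le\Gamma$. It is therefore at least $-(1+CS^{-0.02})|\nabla v|^2$ for every $e$. On $\Omega$ it is at least $-2d^2|e|$, and
\[
\int_\Omega|e|\le C\sqrt{K|\Omega|}+CK/\sqrt S\le CS^{-0.1}.
\]
Taking expectations gives \eqref{Qlow}.
\end{proof}

\section{Optimal Quantities}

Theorem \ref{quad} lets us replace the Lipschitz constraint on prices by a quadratic charge. Let $\xi_\le=\xi-\xi_{>2d}$, and let $\zeta=\int\xi_\le$, a standard normal variable. Put $U=(-\Delta)^{-1}(\xi_\le-\zeta)$ and
\[
\lambda=A\ell,\qquad Q(z)=\E\max_{|v|\le\lambda}\Big[\ip{v,\xi_\le+z}-\tfrac12\|\nabla v\|_2^2\Big].
\]
The objective can also be written as
\begin{equation}\label{square}
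\tfrac12\|\nabla U\|_2^2-\tfrac12\|\nabla(v-U)\|_2^2+(z+\zeta)\int v .
\end{equation}
Its maximizer $v$ is unique when $z+\zeta\ne0$. By the first-order condition, $m=\xi_\le+z+\Delta v$ is a signed measure with $\ip{v,m}=\lambda\|m\|$, where $\|m\|$ is the total variation.

\begin{lemma}\label{reduce}
Uniformly for $S^{-4}\le\ell\le1$ and $|z|\le S^5$, we have $AF(z)=\bar h(0)+Q(z)+o(1)$.
\end{lemma}

\begin{proof}
Condition on $\xi_\le$. W.o.p.\ $\Lip U\le d^2/2$ and $|\zeta|\le d$, and then $\|m\|$ is polynomial.

The function $w=v-U$ maximizes a translation invariant functional between the obstacles $\pm\lambda-U$. Its translate $w_e=w(\cdot+e)+|e|\Lip U$ does so between higher obstacles. Replacing the pair by $\min(w,w_e)$ and $\max(w,w_e)$ preserves feasibility and the sum of the objectives. By uniqueness $w\le w_e$, so $\Lip w\le\Lip U$.

Let $\omega$ be a Fej\'er kernel of level $d$ with negligible first absolute moment, and put $\tilde v=U+\omega*w$. Then $\tilde v$ has level $2d$, $\|\nabla\tilde v\|_\infty\le d^2$, and $\|\tilde v-v\|_\infty$ is negligible. Moreover $-\Delta\tilde v=\xi_\le+z-\omega*m$.

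For the upper bound, every feasible $u$ satisfies
\[
A\ip{u,\xi+z}\le Ah(-\Delta\tilde v+\xi_{>2d})+\lambda\|m\| .
\]
Also $\|\nabla\tilde v\|_2^2\le\|\nabla v\|_2^2+2\|U-\omega*U\|_\infty\|m\|$, where the last term is negligible. Since $\frac12\|\nabla v\|_2^2+\lambda\|m\|$ is the maximum in $Q$, the bound follows from \eqref{Qup}.

For the lower bound, duality expresses the maximum in $F$ as the minimum of $h(\xi+z-m')+\ell\|m'\|$ over measures $m'$ of mass $z+\zeta$. W.o.p.\ the minimizer has $\|m'\|\le S^6$. Replacing it by $\omega*m'$ costs a negligible amount, so we may restrict $m'$ to level $d$. These measures have an $S^{-3}$-net whose size has logarithm at most $Cb^{2d}\log S$. The mileage is $Cb^{-2d}$-Lipschitz in the remaining demand. So w.o.p., uniformly in $m'$,
\[
Ah(\xi+z-m')=\bar h(\xi_\le+z-m')+o(1).
\]
Apply \eqref{Qlow} with $\tilde v$. We have $\ip{\tilde v,m'}\le\lambda\|m'\|+o(1)$, and by \eqref{square} the objective at $\tilde v$ is at least that at $v$. This gives the lower bound.
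\end{proof}

We need estimates for $Q$ that remain uniform as $\lambda\to0$. The second one shows that the quantities do not stick to the mean. Its proof adapts the rounding argument of \citet{AW}.

\begin{lemma}\label{obst}
Let $\lambda\ge S^{-4}$ and $0<\delta\le1/2$. There is a number $c_\lambda=O(d)$, independent of $z$ and $\delta$, such that
\begin{gather}
\big|Q(z)-c_\lambda-\lambda\E|z+\zeta|\big|\le2\delta\min(1,\lambda)\,\E|z+\zeta|+C_\delta,\label{Qa}\\
Q'\big(\delta(1+1/\lambda)\big)\le C\lambda\delta^{1/4}.\label{Qb}
\end{gather}
\end{lemma}

\begin{proof}
Let $\mathcal E(\eta)=\E\min\{\frac12\|\nabla w\|_2^2:\|U-w\|_\infty\le\eta\}$. We claim that
\[
\mathcal E(\eta)=\tfrac1{4\pi}\log^+(1/\eta)+O(1)\qquad\text{for }\eta\ge b^{-d}.
\]
It suffices to treat $\eta\le1$. Let $U_\eta$ be the part of $U$ with frequencies up to $1/\eta$. For feasible $w$,
\[
|\ip{\nabla U_\eta,\nabla(w-U_\eta)}|=|\ip{\Delta U_\eta,w-U}|\le\eta\|\Delta U_\eta\|_1 ,
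\]
and the right side has bounded mean. Also $\frac12\E\|\nabla U_\eta\|_2^2=\frac1{4\pi}\log(1/\eta)+O(1)$. It remains to find a feasible $w$ with $\E\|\nabla(w-U_\eta)\|_2^2\le C$.

Split $U-U_\eta$ into dyadic frequency pieces $U^k$, $k\ge0$. The standard deviations of $U^k(x)$ and $\nabla U^k(x)$ are $O(\eta2^{-k})$ and $O(1)$. Let $w$ be $U_\eta$ plus the signed excesses of the $U^k$ over the levels $\pm\eta2^{-k/2}/4$. Then $w$ is feasible. By the inequalities of Chebyshev and H\"older, the gradient of the $k$th excess has root mean square $O(2^{-k/4})$. This proves the claim.

For $\eta\le\lambda$, test \eqref{square} with $v=U-w+(\lambda-\eta)\operatorname{sign}(z+\zeta)$, where $w$ is optimal for $\mathcal E(\eta)$. Together with the immediate upper bound this gives
\[
(\lambda-2\eta)\E|z+\zeta|-\mathcal E(\eta)\le Q(z)-\tfrac12\E\|\nabla U\|_2^2\le\lambda\E|z+\zeta|-\mathcal E(\lambda).
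\]
The choice $\eta=\delta\min(1,\lambda)$ yields \eqref{Qa}.

For \eqref{Qb}, put $z=\delta(1+1/\lambda)$. Let $v_0$ and $v_\pm$ be the maximizers at $0$ and $\pm z$, and let $m_0$ be the measure belonging to $v_0$. In the problem at $0$, a feasible $v$ falls short of the optimum by
\[
\mathcal D(v)=\tfrac12\|\nabla(v-v_0)\|_2^2+\int|v-v_0|\,d|m_0| ,
\]
and $\mathcal D(v_\pm)\le2\lambda z$. By stationarity and symmetry, $\E(v_+-v_-)(x)=2Q'(z)$.

Let $\xi'$ be an independent white noise truncated at frequency $k=\lfloor\sqrt\delta/\lambda\rfloor$, with pointwise standard deviation $s\asymp1+k$. Put $\chi=\Phi(\xi'/s)$ and $v=\chi v_++(1-\chi)v_-$. Then
\[
\E\mathcal D(v)\le C(\lambda z+\lambda^2k^2),\qquad \E\ip{v,\xi'}=sQ'(z)/\sqrt\pi .
\]
In law, adding $\alpha\xi'$ to $\xi_\le$ multiplies its modes up to $k$ by $\sqrt{1+\alpha^2}$. This raises the expected optimum at $0$ by at most $\alpha^2\lambda s/2$. Testing the perturbed problem with $v$ gives
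\[
Q'(z)\le C\alpha\lambda+C\frac{\lambda z+\lambda^2k^2}{\alpha s}\le C\lambda\big(\alpha+\sqrt\delta/\alpha\big).
\]
Take $\alpha=\delta^{1/4}$.
\end{proof}

The last lemma handles coalitions too large for Lemma \ref{reduce}. Write $F_L$ for $F$ on the grid of side $L$, and put $\ell_0=p/(2\eps)$.

\begin{lemma}\label{big}
For $L\ge L'\ge\ell_0\ge2$ and $|Y|\le1/\ell_0$,
\[
|F_L(LY)-F_{L'}(L'Y)|\le C\ell_0\log\ell_0/L' .
\]
\end{lemma}

\begin{proof}
In grid units, $F_L(LY)$ is the expected maximum per newsvendor of $\sum u_i(Y+\xi_i)$, over $1$-Lipschitz $u$ with $|u|\le\ell_0$. On a torus whose side is a multiple of $L$, draw horizontal and vertical lines $L$ apart. Require in addition that $|u_i|$ be at most the distance to the lines. This problem splits into squares, so its value per newsvendor does not depend on the multiple.

Truncating any feasible $u$ meets the requirement. The part removed is $2$-Lipschitz, bounded by $\ell_0$, and supported within $\ell_0$ of the lines. In each square, cover that region by $O(L/\ell_0)$ disjoint blocks of side at most $\ell_0$. Expanding in dyadic averages bounds the expected contribution of a block by $C\ell_0^2$ per scale. The loss per newsvendor is thus at most $C\ell_0\log\ell_0/L$. Now compare both $L$ and $L'$ with $LL'$.
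\end{proof}

These lemmas give the main result.

\begin{theorem}\label{main}
Consider the game of Section 2 with $g\ne\tilde g$.
\begin{enumerate}
\item[(i)] Below the cut there are positive constants $c_1,c_2,n_0,\eps_0$, depending only on $g,\tilde g,t$, with the following property. For all squares $n\ge n_0$ and all $0<\eps\le\eps_0$, the quantity $Y_n$ has the sign of $g-\tilde g$, and
\[
c_1\le|Y_n|\Big/\Big(\frac1{\sqrt n}+\frac\eps{\sqrt{\log(1/\eps)}}\Big)\le c_2 .
\]
\item[(ii)] As $n\to\infty$, the following limits hold.
\begin{center}
\begin{tabular}{cc|c}
Cut & Mileage rate & Limit\\ \hline\hline
$t/2<\min(g,\tilde g)$ & $\eps^2n/\log n\to0$ & $\Phi(\sqrt n\,Y_n)\to(g-t/2)/p$\\ \hline
$t/2\ge\tilde g$ & $\eps\to0$ & $\Phi(Y_n)\to1-\tilde g/t$\\
$t/2\ge g$ & $\eps\to0$ & $\Phi(Y_n)\to g/t$
\end{tabular}
\end{center}
\end{enumerate}
\end{theorem}

\begin{proof}
By symmetry assume $\theta>0$, so that $Y_n>0$ by \eqref{foc}. It suffices to work along a sequence with $n\to\infty$ and $\eps\to0$, and we may pass to subsequences. Put
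\[
L'=\min\big(L,\lceil\ell_0(\log\ell_0)^3\rceil\big),\qquad \Psi(Y)=F_L(LY)/\ell_0 .
\]
The second term of \eqref{foc} is $\Psi'(Y_n)$. Let $S,A,K,\ell,\lambda$ refer to the side $L'$, so that $\ell\ge S^{-4}$. Separating the cases $L\le\ell_0$ and $L>\ell_0$ shows that
\[
Y^\circ:=\frac{1+1/\lambda}{L'}=\frac1{L'}+\frac1{A\ell_0}\asymp\frac1{\sqrt n}+\frac\eps{\sqrt{\log(1/\eps)}} .
\]

Let $Y=O(Y^\circ)$ and $z=L'Y$. If $\ell\le1$, Lemmas \ref{big} and \ref{reduce} give
\begin{equation}\label{red}
\lambda L'\Psi(Y)=\bar h(0)+Q(z)+o(1).
\end{equation}
By \eqref{Qa} there is a number $c_*=2S+O(K)$, independent of $Y$, such that
\begin{equation}\label{key}
\big|\lambda L'\Psi(Y)-c_*-\lambda\E|z+\zeta|\big|\le2\delta\min(1,\lambda)\,\E|z+\zeta|+C_\delta .
\end{equation}
This also holds for $\ell>1$. Indeed, a $1$-Lipschitz function on the unit torus oscillates by less than $1$, so raising $\ell$ above $1$ adds exactly $(\ell-1)\E|z+\zeta|$ to $F$.

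By convexity and \eqref{key}, for each fixed $a>0$ we eventually have
\begin{equation}\label{slope}
\Psi'(aY^\circ)\ge\frac{\Psi(aY^\circ)-\Psi(0)}{aY^\circ}\ge1-2\delta-\frac{C_\delta}a .
\end{equation}
Thus $\Psi'(Y)\to1$ for every fixed $Y>0$. Since $\Psi'\le1$, equation \eqref{foc} gives $\frac tp(2\Phi(Y_n)-1)\to\theta-1$ when $\theta\ge1$. This is the second row of the table, and the third is its mirror image.

Now let $\theta<1$. Taking $\delta$ small and then $a$ large in \eqref{slope} gives $Y_n=O(Y^\circ)$. Hence the first term of \eqref{foc} tends to zero, and $\Psi'(Y_n)\to\theta$.

Suppose that $\lambda\to\infty$, which is equivalent to $\eps^2n/\log n\to0$. Then $L'=L$ eventually. By \eqref{key}, the convex functions $L(\Psi(z/L)-\Psi(0))$ converge to $\E|z+\zeta|-\E|\zeta|$. Their derivatives converge to $2\Phi(z)-1$. Hence $\Phi(LY_n)\to(1+\theta)/2=(g-t/2)/p$. This proves the first row, and also (i) in this case.

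Suppose instead that $\lambda$ is bounded. Then $\ell\le1$ eventually, and \eqref{red} and \eqref{Qb} give, for small fixed $\delta$,
\[
\Psi'(\delta Y^\circ)\le\frac{\Psi(2\delta Y^\circ)-\Psi(\delta Y^\circ)}{\delta Y^\circ}\le C\delta^{1/4}+o(1)<\theta/2 .
\]
So $Y_n\ge\delta Y^\circ$ eventually, which completes (i).
\end{proof}

\subsection{Interpretation of the Critical Size}

The two terms in Theorem \ref{main}(i) balance when $n$ is of order $\eps^{-2}\log(1/\eps)$. Well below this size, a coalition stocks as if distance were free. Beyond it, adding members changes the safety stock per newsvendor by at most a constant factor, so the total grows in proportion to $n$.

A newsvendor can trade profitably with only order $\eps^{-2}$ others, so risk is pooled over a larger group than direct trade can reach. Theorem \ref{quad} suggests why. Local imbalances already generate traffic of intensity $\sqrt S$ in all directions. A regional surplus can be passed along by reassigning senders to receivers within that traffic, at an extra mileage of order only $1/\sqrt S$. This is an asymptotic effect: our error terms decay as small powers of $\log n$, and we make no numerical claim for moderate $n$.

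\section{Formula for Equal Core Allocations}

The core of a transshipment game is nonempty \citep{SFW}, and dual prices yield a point in it \citep{CZ}. On the grid that point is the equal allocation $\beta_n=\dot J_N/n$, which \eqref{key} allows us to evaluate.

\begin{theorem}
The equal allocation is in the core. Below the cut, with $g\ne\tilde g$ and $\bar n=\min(n,\eps^{-2})\to\infty$,
\[
\beta_n=g\mu-\sigma\Big[t\phi(0)+\frac{p\,\phi(z_*)}{\sqrt n}+\kappa\eps\sqrt{\frac{\log\bar n}{8\pi}}+O\Big(\frac1n+\frac\eps{(\log\bar n)^{0.32}}\Big)\Big],
\]
where $\kappa$ is the constant of Lemma \ref{bell}.
\end{theorem}

\begin{proof}
Let $\pi$ be the almost surely unique minimizer in \eqref{dual} for $N$ at the optimal common quantity. Put $\tilde\pi_i=\pi_i+\frac t2\operatorname{sign}(Y_n+\xi_i)$. Optimality and symmetry give $\E\tilde\pi_i=p\theta/2$. The prices $\pi$ are feasible for every coalition, so
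\[
J_M(\mathbf X)\le\sum_{i\in M}\E\big[gD_i+(p\theta/2-\tilde\pi_i)(X_i-D_i)\big].
\]
The terms on the right depend on neither $\mathbf X$ nor $i$, and equality holds for $N$ at its optimum. Hence $\dot J_M\le|M|\beta_n$.

For $Y=O(Y^\circ)$ and $z=L'Y$, estimate \eqref{key} gives
\[
F_L(LY)=\kappa\sqrt S+\ell\,\E|z+\zeta|+O(S^{-0.32}).
\]
The bracket in \eqref{profit} therefore equals
\[
t\phi(0)+\frac p{2L'}\big(\E|z+\zeta|-\theta z\big)+\kappa\eps\sqrt S+O(Y^2+\eps S^{-0.32}).
\]
This range of $z$ contains both $L'Y_n$ and $z_*$. The second term has its minimum $p\,\phi(z_*)/L'$ at $z_*$. Finally, $8\pi S=\log\bar n+O(\log\log\bar n)$, and replacing $L'$ by $L$ stays within the stated error.
\end{proof}

\end{document}
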